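# Approximating symmetric submodular partition problems below 2 − 2/k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a nonnegative symmetric submodular function on an $n$-element set $V$, given by a value oracle, and let $T\subseteq V$. We seek a partition of $V$ into $k$ sets, each meeting $T$, of minimum total $f$-value. The greedy splitting algorithm of Zhao, Nagamochi and Ibaraki has guarantee $2-2/k$. For every $1\le h\le k$, we obtain the guarantee $2-h/(55k)$ in time $|T|^h$ times a polynomial. For $T=V$, we give a randomized polynomial time algorithm with guarantee $2-\Omega(1/(\sqrt r\log^3 r))$, where $r=n-k+2$. We also prove query lower bounds. They show that, for $T=V$, the best guarantee attainable in polynomial time lies below 2 by $1/\min\{k,\sqrt r\}$, up to factors polylogarithmic in $n$.

**Key words.** Approximation algorithm – Multiway partition problem – Query complexity – Symmetric submodular function – Target split

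## 1. Introduction

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbf R$ is *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y$, and *symmetric* if $f(X)=f(V-X)$ for all $X$. Fix a set $T\subseteq V$ of *targets*. A *target-split* is a partition $\mathcal P$ of $V$ all of whose members meet $T$. Its *weight* is $f(\mathcal P)=\sum_{X\in\mathcal P}f(X)$. We study two problems, under the names used in [18].

**Problem 1 ($k$-TPSSS).** Given a nonnegative symmetric submodular $f$, a target set $T$ and an integer $2\le k\le |T|$, find a minimum weight target-split with $k$ members (a *$k$-target-split*).

**Problem 2 ($k$-PPSSS).** Solve Problem 1 when $T=V$.

These include the $k$-way cut and Steiner $k$-cut problems in graphs, and the hypergraph problems of type 2 in [18]. We write $opt$ for the minimum weight. The function $f$ is rational valued and given by an oracle. "Polynomial" refers to $n$, the oracle time and the encoding length of the values. An algorithm has *guarantee* $\rho$ if its output weighs at most $\rho\cdot opt$. A randomized algorithm must achieve this with probability at least $1/2$.

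### 1.1. Known guarantees

Saran and Vazirani [15] obtained the guarantee $2-2/k$ for $k$-way cut. Zhao, Nagamochi and Ibaraki [18, Corollary 1 and Theorem 13] proved it for Problems 1 and 2 by greedy splitting; Queyranne had announced the case $T=V$. The same guarantee holds under a matroid constraint [1]. The principal partition sequence gives $2-2/n$ for $T=V$ [3]. For $|T|=k$, Chekuri and Ene [4] achieved $3/2-1/k$.

Further gains have come from splitting off several members at once by an exact algorithm. For $T=V$, minimum 3-partitions, which can be found in polynomial time [13], give about $2-3/k$ [19]. In graphs with $T=V$, minimum $h$-way cuts give $2-h/k+O(h^2/k^2)$ [17]. For oracle functions, exact algorithms have recently reached five members, and six in the symmetric case [10]. This approach is blocked for general $T$, since separating three targets optimally is NP-hard [6].

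Santiago [14] showed that, when $k$ is part of the input, no constant guarantee below 2 is attainable with polynomially many queries. What remains to be determined is how fast the best guarantee tends to 2, and what a constant improvement costs.

### 1.2. New guarantees

Table 1 lists our algorithms. Throughout, $r=n-k+2$ and logarithms are binary.

**Table 1.** Guarantees for nonnegative symmetric submodular functions.

| problem | guarantee | running time | reference |
|---|---|---|---|
| $k$-TPSSS | $2-2/k$ | polynomial | [18] |
| $k$-TPSSS | $2-h/(55k)$, $1\le h\le k$ | $\lvert T\rvert^h\cdot$ polynomial | Theorem 1 |
| $k$-PPSSS | about $2-3/k$ | polynomial | [13, 19] |
| $k$-PPSSS | $2-\Omega(1/(\sqrt r\log^3r))$ | randomized polynomial | Theorem 2 |

For example, when $T=V$ and $k=n/2$, the distance from 2 grows from order $1/n$ to order $1/(\sqrt n\log^3n)$. Section 4 shows that little more is possible for $k$-PPSSS:

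- For all $2\le k\le n$, polynomially many queries cannot give a distance from 2 larger than $O(\log n/\min\{k,\sqrt r\})$.
- For $n\ge k^3$ and $4/k\le\epsilon\le1/55$, the guarantee $2-\epsilon$ needs $n^{\Omega(\epsilon k)}$ queries. This matches Theorem 1 up to a constant factor in the exponent.

We have not optimized the constants, and the gain in Theorem 2 is asymptotic.

Several tools come from earlier work. Cuts that separate a target from its predecessors in an order appear in [8, 9], and a relaxation with optional terminals is used for graphs in [5]. The Lovász relaxation, the uncrossing of its level sets, and the use of low level sets to pay for unassigned elements are due to Chekuri and Ene [4]; see also [2]. Finding sparse cuts by random signs is due to Svitkina and Fleischer [16]. Our lower bound adapts the hidden-set constructions of [14, 16]. The new ingredients are the rounding in Lemma 5 and the localization procedure in Section 3.

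## 2. Leader rounding algorithm (LRA) for $k$-TPSSS

### 2.1. Leaders

Symmetry and submodularity give $f(X)\ge f(\emptyset)=f(V)$. A guarantee for $f-f(\emptyset)$ is also a guarantee for $f$, so we assume $f(\emptyset)=0$. Then each of $f(X\cup Y)$, $f(X\cap Y)$ and $f(X-Y)$ is at most $f(X)+f(Y)$. In particular, merging members never increases the weight.

Fix a linear order $\succ$ on $T$, with highest target $t_0$. The *leader* of a set meeting $T$ is its highest target. Define
$$d(t)=\min\{f(X)\mid X\text{ has leader }t\},\qquad d(L)=\sum_{t\in L}d(t).$$
A minimizer $X_t$ is found by one submodular function minimization, which takes polynomial time [7]. Note that $d(t_0)=0$, and that a target-split with leader set $L$ weighs at least $d(L)$.

**Lemma 1.** *Given a target-split with leader set $L$ and a target $t\notin L$, we can find a target-split with leader set $L\cup\{t\}$ whose weight is larger by at most $2d(t)$.*

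*Proof.* The member $W$ containing $t$ has a higher leader, which lies outside $X_t$. Replace $W$ by $W\cap X_t$ and $W-X_t$. As in [18], two applications of submodularity give
$$f(W\cap X_t)+f(W-X_t)-f(W)\le f(X_t)+f(V-X_t)-f(V)=2d(t).\qquad\square$$

Let $K\ni t_0$ consist of $k$ targets with the smallest values of $d$. Starting from $\{V\}$, Lemma 1 yields a $k$-target-split of weight at most $2d(K)\le 2\,opt$. We call it the *plain split*. It pays $2d(t)$ for each leader, and our aim is to pay less for some of them.

**Lemma 2 ([4]).** *Any family of sets can be shrunk to a disjoint family with the same union, without increasing the value of any set.*

*Proof.* Symmetry and submodularity give $f(A-B)+f(B-A)\le f(A)+f(B)$. Hence we may replace $A$ by $A-B$, or else $B$ by $B-A$. Do this once for each pair. $\square$

### 2.2. Algorithm description and main lemma

For $x\in\mathbf R_{\ge0}^V$, write $\{x\ge\xi\}=\{v\mid x(v)\ge\xi\}$. The Lovász extension $\hat f(x)=\int_0^\infty f(\{x\ge\xi\})\,d\xi$ is convex and positively homogeneous [11], hence subadditive. For $a\ge0$, the definition gives
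$$\hat f(x)=\hat f(\min\{x,a\})+\hat f((x-a)_+).\tag{1}$$

Besides the order, LRA receives numbers $c(t)$ with $0\le c(t)\le d(t)$. They indicate which targets we expect to be leaders. Consider the following program in vectors $x_t\in\mathbf R^V$, $t\in T$, where $y_t=x_t(t)$ and $u_t=1-y_t$:
$$\begin{array}{ll}
\text{minimize}&\sum_t\hat f(x_t)\\
\text{subject to}&\sum_t x_t(v)=1\quad(v\in V),\\
&0\le x_t(v)\le y_t\quad(t\in T,\ v\in V),\\
&x_t(s)=0\quad(s\succ t),\\
&\sum_t y_t=k,\qquad \sum_t c(t)u_t\le c(T)/48 .
\end{array}\tag{2}$$
Number the targets so that $\operatorname{rank}(s)>\operatorname{rank}(t)$ whenever $s\succ t$. Call an optimal solution *extremal* if it maximizes $\sum_t\operatorname{rank}(t)\sum_vx_t(v)$ among the optimal solutions. The greedy algorithm separates over the polyhedral epigraph of $\hat f$. So the ellipsoid method finds an extremal solution, or detects infeasibility, in polynomial time [7].

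LRA is shown in Fig. 1.

> 1. Compute the plain split. If (2) is infeasible, return it. Otherwise compute an extremal solution $x$.
> 2. Scan the targets from highest to lowest. *Keep* $t$ if $u_t<1/3$ and $t$ lies in no set $A_s$ defined so far. For a kept $t$, put $\beta_t=1-3u_t$, choose $\delta_t\in[\beta_t/24,\beta_t/12]$ minimizing $f(\{x_t\ge\delta_t\})$, and put $A_t=\{x_t\ge\delta_t\}$.
> 3. Put $z=\sum_{t\text{ kept}}\min\{x_t,\delta_t\}$. For $0<\xi<1/3$, put $Z_\xi=\{z\ge\xi\}$ and $L_\xi=\{t\text{ kept}\mid u_t+\delta_t<\xi\}$.
> 4. For each of the $O(n)$ distinct pairs $(Z_\xi,L_\xi)$, build the target-split of Lemma 4. Bring it to $k$ members, either by merging or by adding the cheapest missing leaders through Lemma 1.
> 5. Return the lightest $k$-target-split found.

**Fig. 1.** Leader rounding algorithm (LRA).

**Lemma 3.** *In an extremal solution, if $s\succ t$ and $x_t(v)>0$, then $x_s(v)\ge x_s(t)$.*

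*Proof.* Put $a=x_s(t)$ and $g=\min\{x_s,a\}+x_t$. Define
$$x_s'=(x_s-a)_++\min\{g,a\},\qquad x_t'=(g-a)_+.$$
At a coordinate $v$ with $x_s(v)<a$, this moves the amount $\min\{a-x_s(v),x_t(v)\}$ from $x_t$ to $x_s$. All other coordinates, including $s$ and $t$, are unchanged. Feasibility is therefore preserved. By (1) and subadditivity,
$$\hat f(x_s')+\hat f(x_t')\le\hat f((x_s-a)_+)+\hat f(g)\le\hat f(x_s)+\hat f(x_t).$$
The new solution is optimal, so by extremality nothing has moved. $\square$

**Lemma 4.** *For $0<\xi<1/3$, we can find a target-split with leader set $L_\xi\cup\{t_0\}$ and weight at most $f(Z_\xi)+\sum_{t\in L_\xi}f(A_t)$.*

*Proof.* We first show that every $v\notin Z_\xi$ lies in some $A_t$ with $t\in L_\xi$. Since $z(v)<1$, some target $t$ with $x_t(v)>0$ either is not kept or has $v\in A_t$. Take the highest such $t$.

Every $s\succ t$ with $x_s(v)>0$ is kept and has $x_s(v)<\delta_s$. By Lemma 3, these targets contribute
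$$\sum_{s\succ t}x_s(v)\ge\sum_{s\succ t}x_s(t)=u_t$$
to $z(v)$. Hence $u_t<1/3$. Also $x_s(t)\le x_s(v)<\delta_s$ for every kept $s\succ t$. So $t$ is kept, and thus $v\in A_t$. Now $u_t+\delta_t\le z(v)<\xi$, which gives $t\in L_\xi$.

Thus $Z_\xi$ and the sets $A_t$, $t\in L_\xi$, cover $V$. Each $t\in L_\xi$ lies only in its own set $A_t$. Indeed, $z(t)\le u_t+\delta_t<\xi$, the sets of higher targets miss $t$ by Line 2, and the sets of lower targets miss $t$ by (2).

Apply Lemma 2 to this cover. Each $t\in L_\xi$ remains the leader of its set. If $t_0\in L_\xi$, merge what is left of $Z_\xi$ into the set of $t_0$. Otherwise $t_0$ lies only in $Z_\xi$, and it is the leader of what is left of that set. $\square$

**Lemma 5 (Main lemma).** *Let $\mathcal P$ be a $k$-target-split whose leader set $L$ satisfies $c(T-L)\le c(T)/48$. Then LRA finds, in polynomial time, a $k$-target-split of weight at most*
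$$2f(\mathcal P)-c(T)/54 .$$

*Proof.* Put $D=\sum_ty_td(t)$ and
$$e_t=\int_0^{y_t}\bigl(f(\{x_t\ge\xi\})-d(t)\bigr)\,d\xi,\qquad E=\sum_te_t .$$
The integrand is nonnegative, because each level set in it has leader $t$. The members of $\mathcal P$ give a feasible solution of (2), so $D+E\le f(\mathcal P)$. For kept $t$ we have
$$f(A_t)\le d(t)+24e_t/\beta_t,\qquad \hat f(\min\{x_t,\delta_t\})\le\delta_td(t)+e_t.\tag{3}$$

Let $L'=L_\xi\cup\{t_0\}$. We have $\sum_{t\notin L'}y_t\ge k-|L'|$ and $y_t\le1$. Therefore the leaders added in Line 4 cost at most $2\sum_{t\notin L'}y_td(t)$. The result of Line 4 thus weighs at most
$$2D+f(Z_\xi)+\sum_{t\in L_\xi}\bigl(f(A_t)-2y_td(t)\bigr).\tag{4}$$

Choose $\xi$ uniformly from $(0,1/3)$. By subadditivity and (3),
$$\mathbf E f(Z_\xi)\le3\hat f(z)\le\sum_{t\text{ kept}}\bigl(\beta_td(t)/4+3e_t\bigr).$$
A kept $t$ belongs to $L_\xi$ with probability $\beta_t-3\delta_t\in[3\beta_t/4,\beta_t]$. Its term in (4) is at most $-(1-2u_t)d(t)+24e_t/\beta_t$. Since $\frac34\beta_t(1-2u_t)-\frac14\beta_t=\frac12\beta_t^2$, the mean of (4) is at most
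$$2D+27E-\tfrac12\sum_{t\text{ kept}}\beta_t^2d(t).$$

Every $t$ with $u_t<1/24$ is kept. Indeed, if $t\in A_s$ for some $s\succ t$, then Lemma 3 gives
$$u_t\ge u_s+\delta_s\ge u_s+(1-3u_s)/24\ge1/24.$$
As $\beta_t^2\ge1-6u_t$, we obtain
$$\sum_{t\text{ kept}}\beta_t^2d(t)\ge\sum_{t\in T}(1-24u_t)c(t)\ge c(T)/2 .$$

So some candidate weighs at most $2D+27E-c(T)/4$. The plain split weighs at most $2d(K)\le2D$. Averaging these bounds with coefficients $2/27$ and $25/27$ gives $2(D+E)-c(T)/54$. $\square$

### 2.3. Performance analysis

**Theorem 1.** *For every integer $1\le h\le k$, $k$-TPSSS can be approximated deterministically within a factor of $2-h/(55k)$ in time $|T|^h$ times a polynomial.*

*Proof.* For each $h$-element set $H\subseteq T$, choose an order with $H$ on top. Run LRA with $c=d$ on $H$ and $c=0$ elsewhere. Write the weight of the best output as $2\,opt-\Delta$.

Consider a run in which $H$ contains one target from each of the $h$ heaviest members of an optimal solution. The leader set $L^*$ of that solution contains $H$. Lemma 5 gives $d(H)\le54\Delta$, and the plain split gives $opt-d(L^*)\le\Delta/2$. Every member weighs at least the $d$-value of its leader, so
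$$\frac hk\,opt\le d(H)+\bigl(opt-d(L^*)\bigr)\le55\Delta.\qquad\square$$

**Corollary 1.** *For every fixed positive integer $a$, $k$-TPSSS can be approximated within a factor of $\max\{2-a/k,\ 3/2-1/k\}$ in polynomial time.*

*Proof.* If $k\ge55a$, take $h=55a$. Otherwise try every set of $k$ targets and apply the $(3/2-1/k)$-approximation of [4] for $k$ given targets. $\square$

For $a\ge3$ this is below $2-2/k$ for every $k\ge3$.

## 3. Sampling algorithm (SA) for $k$-PPSSS

Now let $T=V$. Lemma 5 tolerates a small fraction of wrong guesses, so $H$ need not be found by enumeration. We use random sparse cuts to narrow down where the optimal leaders lie. This process finds either a small set that is cheap to split off and subdivide, or a set from which a good $H$ can be sampled.

### 3.1. Preprocessing

Fix an optimal solution $\mathcal P^*$. SA tries every element as $t_0$, ordering the others arbitrarily. We analyze a run in which $t_0$ lies in a heaviest member of $\mathcal P^*$. Let $L^*$ be the leader set of $\mathcal P^*$.

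If $d(K)=0$, the plain split is optimal. Otherwise scale $f$ so that $\max_{t\in K}d(t)=1$, and put
$$C=\{v\mid d(v)<7/8\}\subset K,\qquad \kappa=k-|C|,\qquad m=n-|C|.$$
Run LRA twice: with $c=d$ on $C$, and with $c=d$ on $K-C$, taking $c=0$ elsewhere in each case. Write the weight of the better output as $2\,opt-\Delta$.

Next compute a partition $\mathcal Q$ of $V$ minimizing $f(\mathcal Q)-\frac54|\mathcal Q|$. This is a Dilworth truncation and takes polynomial time [12]. Let $S_0$ be the set of leaders of $\mathcal Q$ that lie outside $C$. For the analysis, put $R=S_0\cap L^*$.

We shall use the following inequality. For disjoint $B_1,\dots,B_j$ and any $X$,
$$\sum_if(B_i\cap X)+f\Bigl(X\cup\bigcup_iB_i\Bigr)\le f(X)+\sum_if(B_i).\tag{5}$$
It is the sum of the submodular inequalities for the pairs $B_i$ and $X\cup B_1\cup\dots\cup B_{i-1}$.

**Lemma 6.**

(a) *A subfamily of $\mathcal P^*$ with leader set $L$ weighs at most $\Delta/2+\sum_{t\in L}\min\{d(t),1\}$. Moreover, $\Delta\ge2$.*

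(b) *$d(C)\le168\Delta$ and $opt\le\kappa+169\Delta$.*

(c) *If $\kappa\ge100(n-k)$, then $\Delta\ge\kappa/62$.*

(d) *$|R|\ge\kappa-2\Delta$.*

*Proof.* The plain split gives $opt-d(K)\le\Delta/2$. The choice of $K$ gives
$$d(K)\le\sum_{t\in L^*}\min\{d(t),1\}.\tag{6}$$

(a) A member with leader $t$ weighs at least $\min\{d(t),1\}$. By (6), the surpluses over these bounds total at most $\Delta/2$. This proves the first claim. Some element of $L^*$ has $d\ge1$, so the heaviest member weighs at least 1. Its leader has $d(t_0)=0$, and hence $\Delta\ge2$.

(b) Elements outside $K$ have $d\ge1$. Therefore $|C-L^*|/8\le d(L^*)-d(K)\le\Delta/2$, and so $d(C-L^*)\le7\Delta/2$. If $d(C)>168\Delta$, then Lemma 5 applies to the first run and gives $d(C)\le54\Delta$, a contradiction. Finally, $opt\le d(K)+\Delta/2\le\kappa+d(C)+\Delta/2$.

(c) In the second run, $c(V)\ge7\kappa/8$ and $c(V-L^*)\le n-k\le c(V)/48$. Apply Lemma 5.

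(d) Start from $\mathcal P^*$. For each $B\in\mathcal Q$ in turn, merge the current members $W_1,\dots,W_j$ that meet $B$. Optimality of $\mathcal Q$ gives $\sum_if(W_i\cap B)-f(B)\ge\frac54(j-1)$. By (5), the merger lowers the weight by at least $\frac54(j-1)$.

Let the final partition have leader set $L'\subseteq L^*$, and put $g=k-|L'|$. By (6),
$$d(K)\le d(L')+g\le opt-\tfrac54g+g,$$
so $g\le2\Delta$. The final members are unions of members of $\mathcal Q$. Hence $L'-C\subseteq R$. $\square$

The next two lemmas describe the two ways in which SA gains.

**Lemma 7.** *Given a nonempty proper subset $X$ of $V$ with $|X-C|<\kappa$, we can find a $k$-partition of weight at most*
$$2\,opt+2f(X)+2d(C)-|X\cap S_0|/2.$$

*Proof.* Lemma 1 gives a partition $\mathcal W$ with leader set $C$ and weight at most $2d(C)$. Each of its members contains exactly one element of $C$. By (5),
$$\sum_{W\in\mathcal W}f(X\cap W)\le f(X)+2d(C).$$

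Split each nonempty $X\cap W$ along $\mathcal Q$, say into $j_W$ pieces. Merging $j$ members of $\mathcal Q$ saves at most $\frac54(j-1)$, by optimality of $\mathcal Q$. So by (5), this splitting costs at most $\frac54(j_W-1)$.

The pieces and $V-X$ form a partition. Let $\nu$ be the number of its leaders outside $C$. Then
$$\nu\ge\sum_W(j_W-1),\qquad \nu\ge|X\cap S_0|,\qquad\nu\le|X-C|+1\le\kappa .$$
The partition weighs at most $2f(X)+2d(C)+\frac54\nu$.

By Lemma 1, add as leaders all missing elements of $C$ and $\kappa-\nu$ missing elements of $K-C$. This gives exactly $k$ members. Exactly $\nu$ elements of $K-C$ are not added, so the additions cost at most $2d(K)-\frac74\nu$. $\square$

For a nonempty set $A$ and a positive integer $h$, a *test* of $A$ is the following procedure. Draw $h$ elements of $A$ uniformly and independently, and let $H$ be the set drawn. Choose a new order with $H$ on top, and let $d'$ be its leader values. Run LRA with $c=\min\{d',7/8\}$ on $H$ and $c=0$ elsewhere.

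For the analysis, let $X(A)$ be the union of those members of $\mathcal P^*$ whose original leader lies outside $C$ and which contain at most $|A|/(400h)$ elements of $A$. At most $400h$ members violate the second condition. By symmetry and Lemma 6(a),(b),
$$f(X(A))\le169\Delta+400h.\tag{7}$$
Call $A$ *useful* if $|A\cap X(A)|\ge\frac{399}{400}|A|$.

**Lemma 8.** *A test of a useful set returns weight at most $2\,opt-h/90$ with probability at least $1/2$.*

*Proof.* Call a draw *wasted* if it falls outside $X(A)$, or in the same member of $\mathcal P^*$ as an earlier draw. Each draw is wasted with probability at most $1/200$. By Markov's inequality, with probability at least $1/2$ at most $h/100$ draws are wasted.

In that event, $H$ meets at least $0.99h$ members of weight at least $7/8$. Let $G\subseteq H$ be the set of their leaders in the new order, and let $L'$ be the full new leader set of $\mathcal P^*$.

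If $opt-d'(L')\ge h/4$, the plain split for the new order weighs at most $2\,opt-h/2$. Otherwise
$$c(V)\ge c(G)\ge\tfrac78\cdot0.99h-h/4\ge0.6h,$$
while $c(V-L')\le|H-G|\le h/100\le c(V)/48$. Lemma 5 now gives the claim. $\square$

### 3.2. Algorithm description and main lemma

Put
$$\ell=\lfloor\log m\rfloor+1,\qquad\tau=\frac{\kappa}{\sqrt m\,\ell^3},\qquad\eta=10^{-8},\qquad h=\lfloor\eta\tau\rfloor,\qquad\lambda=\frac1{128\ell^2}.$$
If $\tau<2/\eta$, the run ends after the preprocessing. Otherwise it starts with $S=S_0$ and performs rounds as long as $|S|\ge\kappa/2$. SA finally returns the lightest $k$-partition it has seen.

In a round with $N=|S|$, put
$$\sigma=\Bigl\lfloor\frac{N\kappa}{16m\ell}\Bigr\rfloor,\qquad s=\frac{\sigma}{8\ell},\qquad\alpha=\frac{\kappa}{4\ell N}\le\frac12.$$
Since $N\ge\kappa/2$ and $\tau\ge2/\eta$, the number inside the floor exceeds 1. Hence $\sigma\ge N\kappa/(32m\ell)$, and
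$$\sigma\alpha\ge\tau^2\ell^4/128,\qquad s\ge\tau^2\ell^4/512.\tag{8}$$

A *trial* on a set $A$ with $|A|\ge3\sigma$ chooses distinct elements $p_1,q_1,\dots,p_\sigma,q_\sigma$ of $A$ uniformly at random. It sets
$$w(Y)=|\{i\mid p_i\in Y\}|-|\{i\mid q_i\in Y\}|$$
and minimizes the submodular function $f(Y)-\lambda w(Y)$ over $Y\subseteq V$. The trial *succeeds* if the minimum is negative. The minimizer then satisfies
$$f(Y)=f(V-Y)<\lambda\min\{\sigma,|A\cap Y|,|A-Y|\}.\tag{9}$$

A round builds a tree whose nodes are subsets of $V$; see Fig. 2.

> **Probe**$(P)$, for $|P|\ge4\sigma$. Set $B=\emptyset$. While $|B\cap P|<\sigma$, make up to $n^3$ trials on $A=P-B$. If all fail, stop and report "stuck at $A$". Otherwise take the minimizer $Y$ of a successful trial, and add to $B$ one of $Y$, $V-Y$ that contains at most half of $A$. When the loop ends, return $B$.
>
> **Round**$(S)$. Set $S'=\emptyset$ and make $V$ the root. Process each node $X$ as follows.
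> 1. Set $P=X\cap S$. While $|P|\ge4\sigma$, call Probe$(P)$.
>    - If it is stuck at $A$, *abandon* $A$: test it $n$ times and delete it from $P$.
>    - If it returns $B$, *record* one of $X\cap B$, $X-B$ that contains at most half of $X\cap S$, and delete the recorded set from $P$.
> 2. Add $P$ to $S'$. Make the sets recorded at $X$ disjoint by Lemma 2.
> 3. Consider each resulting set $Y$. If $|Y\cap S|<s$, add $Y\cap S$ to $S'$. Otherwise, if $|Y-C|<\kappa$, apply Lemma 7 to $Y$ and *halt* the run. Otherwise make $Y$ a child of $X$.
>
> When all nodes are processed, replace $S$ by $S'$.

**Fig. 2.** One round of the sampling algorithm (SA).

**Lemma 9.** *A round takes polynomial time. If it halts the run, it finds a $k$-partition of weight at most $2\,opt+2d(C)-s/4$. Otherwise $S$ is the disjoint union of $S'$ and the abandoned sets, and $|S'|\le N/2$.*

*Proof.* By (9), each set added to $B$ in Probe contains a new element of $P$. Suppose that Probe returns $B$. The sets added before the last one bring in fewer than $\sigma$ elements of $P$ altogether. By (9), their values total at most $\lambda\sigma$, and the last set also has value at most $\lambda\sigma$. So $f(B)\le2\lambda\sigma$. The last step leaves at least half of a set of more than $3\sigma$ elements. Thus both $B$ and $V-B$ contain at least $\sigma$ elements of $P$.

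It follows that at most $|X\cap S|/\sigma$ sets are recorded at $X$. Each has value at most $f(X)+2\lambda\sigma$ and contains at most half of $X\cap S$. Lemma 2 preserves both bounds. Hence a set $Y$ produced at depth $j$ satisfies
$$f(Y)\le2\lambda\sigma j,\qquad|Y\cap S|\le N/2^j.$$
If $|Y\cap S|\ge s$, then $j<\ell$. So the tree has at most $\ell$ levels. The nodes on one level are disjoint, which gives the time bound.

If the run halts at $Y$, then $2f(Y)\le4\lambda\sigma\ell=s/4$ and $|Y\cap S_0|\ge s$. Lemma 7 gives the stated weight.

Otherwise every node has at least $\kappa$ elements outside $C$, so each level has at most $m/\kappa$ nodes. At a node $X$, each element of $X\cap S$ goes to exactly one of $S'$, an abandoned set, or a child. Counting the contributions of Lines 2 and 3, we get
$$|S'|\le\ell\cdot\frac m\kappa\cdot4\sigma+\ell\cdot\frac N\sigma\cdot s\le\frac N4+\frac N8.\qquad\square$$

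It remains to show that a set rich in optimal leaders is unlikely to be abandoned unless it is useful.

**Lemma 10.** *Suppose $\Delta\le\eta\tau$. Let $|A|\ge3\sigma$ and $|A\cap R|>\alpha|A|$. If $A$ is not useful, a trial on $A$ succeeds with probability at least $1/n^2$.*

*Proof.* At most $400h$ elements of $R$ lie outside $X(A)$, and $400h\le\alpha|A|/2$ by (8). Hence $p=|A\cap X(A)|/|A|$ lies between $\alpha/2$ and $399/400$. Each pair $\{p_i,q_i\}$ is therefore separated by $X(A)$ with probability at least $2p(1-p)\ge\alpha/400$.

Let $\omega=w(X(A))$. Conditioned on the unordered pairs, $\omega$ is a sum of independent uniform signs, one for each separated pair. So $\omega$ is symmetric about 0, and by (8),
$$M:=\mathbf E\,\omega^2\ge\sigma\alpha/400\ge\tau^2\ell^4/51200\ge1.$$
Since $|\omega|\le\sigma\le n/2$, the event $\omega\ge\sqrt{M/2}$ has probability at least $M/(4\sigma^2)\ge1/n^2$. On this event, (7) gives
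$$\lambda\omega\ge\tau/40960>569\,\eta\tau\ge f(X(A)),$$
and the trial succeeds. $\square$

### 3.3. Performance analysis

**Theorem 2.** *There is an absolute constant $c_0>0$ such that SA approximates $k$-PPSSS within a factor of*
$$2-\frac{c_0}{\sqrt r\,\log^3r},\qquad r=n-k+2,$$
*in randomized polynomial time.*

*Proof.* By Lemma 9, a run has at most $\ell$ rounds, so the time is polynomial. Write the output weight as $2\,opt-\Gamma$, where $\Gamma\ge\Delta$. By Lemma 6(b), $opt\le\kappa+169\Gamma$. It therefore suffices to prove $\Gamma=\Omega(\kappa/(\sqrt r\log^3r))$.

If $\kappa\ge100(n-k)$, this follows from Lemma 6(c). Otherwise $m=n-k+\kappa\le101r$, and it suffices to prove $\Gamma=\Omega(\tau)$. We may thus assume $\Delta\le\eta\tau$. Since $\Delta\ge2$, we have $\tau\ge2/\eta$, so the run continues past the preprocessing. By Lemma 6(d), $|R|\ge3\kappa/4$.

If a round halts the run, Lemma 9, Lemma 6(b) and (8) give $\Gamma\ge s/4-336\Delta\ge\tau$.

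Suppose that no round halts the run. Then some abandoned set $A$ has $|A\cap R|>\alpha|A|$, where $\alpha$ is the parameter of its round. Indeed, otherwise each round would abandon at most $\alpha N=\kappa/(4\ell)$ elements of $R$. The final set $S$ has fewer than $\kappa/2$ elements, so we would get $|R|<3\kappa/4$.

Trials and tests use fresh randomness. By Lemma 10, a batch of $n^3$ trials on a set that satisfies $|A\cap R|>\alpha|A|$ and is not useful fails entirely with probability at most $e^{-n}$. By Lemma 8, all $n$ tests of a useful set miss the bound of that lemma with probability at most $2^{-n}$. There are fewer than $n^4$ batches of either kind, and $n\ge\tau\ge2/\eta$. So, with probability at least $1/2$, none of these failures occurs.

In that event, either the run halts as above, or the set $A$ is useful and $\Gamma\ge h/90\ge\eta\tau/180$. $\square$

## 4. Tight example

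The following example hides a cheap set in a truncated matroid, as in [14, 16]. We keep track of all parameters in order to compare with Theorems 1 and 2.

**Theorem 3.** *Let $h$ and $b$ be integers with $1\le h<b\le\min\{k-1,n-k+1\}$. Put $N=n-k+b+1$ and*
$$p=\left(\frac{2e\,b^2}{(h+1)N}\right)^{h+1}.$$
*Every randomized algorithm for $k$-PPSSS on $n$ elements with guarantee $2-2h/b$ makes more than $1/(8p)-k$ queries on some input.*

*Proof.* Fix $U\subseteq V$ with $|U|=N\ge2b$. For a $b$-element set $J\subseteq U$, consider the following matroid rank functions on $U$:
$$\rho_0(X)=\min\{|X|,b\},\qquad\rho_J(X)=\min\{|X|,\ |X-J|+h,\ b\}.$$
For $i\in\{0,J\}$, put $f_i(X)=\rho_i(X\cap U)+\rho_i(U-X)-b$. These functions are nonnegative, symmetric and submodular. Moreover,
$$f_0(X)=\min\{|X\cap U|,\ |U-X|,\ b\}.$$

Every $k$-partition has $f_0$-weight at least $2b$. To see this, note that at least $b+1$ members meet $U$. If one of them contains at least $b$ elements of $U$, it weighs $b$, and at least $b$ others weigh at least 1 each. Otherwise the total weight is $N$.

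Under $f_J$, the $k$-partition consisting of $U-J$ and singletons weighs at most $b+h$.

Now choose $J$ uniformly at random. For a fixed $X\subseteq U$, we can have $\rho_J(X)\ne\rho_0(X)$ only if $|X|<2b$ and $|X\cap J|>h$. This has probability at most $\binom{2b}{h+1}(b/N)^{h+1}\le p$. So $f_J$ and $f_0$ differ on any fixed set with probability at most $2p$.

Suppose that an algorithm makes at most $1/(8p)-k$ queries. Fix its random choices and run it on $f_0$. With probability at least $3/4$, the function $f_J$ agrees with $f_0$ on all queried sets and on all $k$ output members. The algorithm then gives the same output on $f_J$, with weight at least $2b$. By averaging, for some $J$ its ratio is at least $2b/(b+h)>2-2h/b$ with probability at least $3/4$. This contradicts the guarantee. $\square$

**Corollary 2.** *Let $n\ge k^3$ and $4/k\le\epsilon\le1/55$. The guarantee $2-\epsilon$ for $k$-PPSSS is attainable in time $n^{O(\epsilon k)}$ times a polynomial, and it requires $n^{\Omega(\epsilon k)}$ queries.*

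*Proof.* For the upper bound, use Theorem 1 with $h=\lceil55\epsilon k\rceil$. For the lower bound, use Theorem 3 with $b=k-1$ and $h=\lfloor\epsilon b/2\rfloor\ge1$. Then $p\le(3n^{-1/3})^{h+1}$, and $n^{1/3}\ge k\ge220$. $\square$

**Corollary 3.** *Let $2\le k\le n$ and $q=\min\{k,\sqrt r\}$. For $k$-PPSSS, the guarantee $2-\Omega(1/(q\log^3n))$ is attainable in randomized polynomial time. Every algorithm making at most $n^a$ queries has guarantee at least $2-O(\log n/q)$, where the constant depends only on $a$.*

*Proof.* For the first claim, take the better of the outputs of Theorem 1, with $h=1$, and Theorem 2.

For the second, put $b=\min\{k-1,\lfloor\sqrt{n-k+1}\rfloor\}=\Theta(q)$ and $h=\lceil(a+1)\log n\rceil+10$. If $h\ge b$, the claim is trivial. Otherwise $b^2\le N$ gives $p\le2^{-h}$, and Theorem 3 excludes the guarantee $2-2h/b$. $\square$

## 5. Conclusion and remark

For nonnegative symmetric submodular functions and arbitrary target sets, the term $2/k$ in the greedy splitting guarantee can be replaced in polynomial time by $a/k$, for any fixed positive integer $a$ and all $k\ge55a$. For $T=V$, the best attainable distance from 2 is now determined for all $k$ and $n$, up to factors polylogarithmic in $n$.

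Theorem 2 is proved only for $T=V$. Its proof uses the partition $\mathcal Q$, and the analogous optimization with targets contains the multiterminal cut problem. We do not know whether the theorem holds for general $T$ with $|T|-k$ in place of $n-k$. The correct power of the logarithm also remains open.
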